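# Fundamental Limits of Task-Relevant Information for One-Step Robot Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar, Mei and Pacelli bound a robot's achievable reward using the information that its sensor provides about the state. We ask how far such bounds can be improved by measuring information about arbitrary task-relevant features. For a one-step obstacle avoidance task with a large number $K$ of actions, we construct two sensors whose best success rates are at least 99% and at most 1%. Under every prior and about every feature, the bad sensor provides at least as much information as the good one, and at most a factor $1+e^{-c\sqrt K}$ more. This holds for Shannon information and for every $f$-divergence taken against the observation marginal. The exponent is optimal: in any finite one-step task with rewards in $[0,1]$, knowing the Shannon information of all binary features to within $\delta$ determines the optimal reward to within $O(\sqrt K/\log(1/\delta))$. Finally, we show that optimizing the reference distribution, in place of using the marginal, escapes the barrier.

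## I. Introduction

Can one prove that a sensor is inadequate for a task by measuring how much information it carries? Majumdar, Mei and Pacelli [1] show that this is often possible. Their *task-relevant information potential* (TRIP) turns the best open-loop reward and the information between state and observation into a limit on every policy.

That information may concern things that do not matter. A camera that resolves the texture of a wall is highly informative, even if it cannot see which doorway is open. The natural repair is to measure information about well-chosen features of the state. One could use many features, reweight the prior, vary the divergence, and combine the results with inequalities sharper than Fano's. We determine the precision that this whole approach requires in the worst case.

**Statement of contributions.** All results concern finite one-step problems with $K$ actions and rewards in $[0,1]$. Except in (iii), information is measured against the observation marginal. This is exact for Shannon information, and it is the relaxation proposed for general $f$ in [1, Sec. VI-B].

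(i) We construct a nearly useless sensor and a nearly perfect one whose information values all agree to $\Omega(\sqrt K)$ digits. The useless one is never the less informative (Theorem 1).

(ii) We prove that $O(\sqrt K/\epsilon)$ digits of Shannon information determine the optimal reward to within $\epsilon$ (Theorem 2). For fixed $\epsilon$, therefore, $\Theta(\sqrt K)$ digits are necessary and sufficient. For fixed $K\ge2$ and Shannon information alone, the order $1/\epsilon$ is also optimal (Proposition 2).

(iii) We show that with an optimized reference, one feature brings the TRIP within a factor of three of the truth (Proposition 1).

### A. Related Work

**Information-based performance bounds.** The TRIP sharpens generalized Fano inequalities [1]. Pacelli and Theodorou [2] use the Gibbs variational principle to retain more of the task's structure. Their argument still sees the sensor through an upper bound on Shannon information, so its one-step form is subject to our barrier.

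**Comparing sensors.** It is classical that a more informative channel can be worse for a particular decision [3], [4]. Dominance on all two-action tasks also fails to imply dominance on all tasks [5]. However, exact *equivalence* on two-action tasks does imply full equivalence [6], and stability estimates for zonoids give quantitative forms of this in fixed dimension [7]. To our knowledge, the precision required as a function of the number of actions, uniformly over state spaces, has not been determined before.

**Polynomial methods.** The square root comes from the approximate degree of OR [8]. Our sensor outputs an instance of multiparty set disjointness [9], and the reduction to a univariate polynomial follows the approach of Razborov [10] and Sherstov [11]. We need indistinguishability conditional on *every* value of one party's input, and obtain it from a matrix factorization of the kind used for completely bounded norms. Our converse adapts the recursion in the noisy search algorithm of Høyer, Mosca and de Wolf [12].

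## II. Problem Formulation

### A. Notation

Logarithms are natural, $x_+=\max(x,0)$, and $[x]$ is the point mass at $x$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### B. Problem Statement

A task consists of a finite state space $\mathcal S$, a prior $p$, and rewards $r(s,a)\in[0,1]$ for $a\in\{1,\dots,K\}$. A sensor $\sigma(o|s)$ has finitely many outputs. Define

$$z_a(o):=\mathbb E[r(s,a)\mid o],\qquad R^\star(\sigma):=\mathbb E\max_a z_a(o),\qquad R^\perp:=\max_a\mathbb E\,r(s,a).$$

A *feature* $u$ is the output of any finite channel applied to $s$, independent of $o$ given $s$. Write $P\sigma$ for the law of the observation when the state has law $P$.

**Definition 1 (Information profile).** For a prior $\mu$, a feature $u$, and a convex $f$ with $f(1)=0$, let

$$\bar{\mathbb I}^\sigma_f(u;o):=\mathbb E_u\,\mathbb D_f\big(\mu(\cdot|u)\sigma\,\big\|\,\mu\sigma\big).$$

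The *profile* of $\sigma$ is the collection of these numbers over all $\mu$, $u$ and $f$.

The choice $f(x)=x\log x$ gives Shannon information $\mathbb I^\sigma(u;o)$. Information conditional on another feature is an average of profile entries.

Call two sensors *$\delta$-similar* if all corresponding profile entries agree within a factor $1+\delta$. An argument that knows only the task and the profile of $\sigma$ to this precision must allow for every $\delta$-similar sensor. The worst-case slack of the best such argument is therefore

$$\operatorname{Gap}_K(\delta):=\sup\{R^\star(\sigma')-R^\star(\sigma)\},$$

where the supremum is over $K$-action tasks and $\delta$-similar pairs.

**Goal:** Determine the precision $\delta$ at which $\operatorname{Gap}_K(\delta)$ becomes small.

## III. Background

### A. Divergences and the TRIP

We use $\mathbb D_f(P\|Q)=\sum_xQ(x)f(P(x)/Q(x))$, with the usual limiting conventions at zeros. Every $f$-divergence is a mixture of hinge divergences [13]. If $f''$ is the second derivative of $f$ as a nonnegative measure, then

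$$\mathbb D_f(P\|Q)=\int_{[1,\infty)}\sum_x(P-\lambda Q)_+(x)\,f''(d\lambda)+\int_{(0,1)}\sum_x(\lambda Q-P)_+(x)\,f''(d\lambda).\tag{1}$$

The *$f$-informativity* optimizes the reference distribution:

$$\mathbb I_f(u;o):=\inf_q\mathbb E_u\,\mathbb D_f\big(\Pr(o\in\cdot\mid u)\,\|\,q\big)\le\bar{\mathbb I}_f(u;o).$$

Equality holds for Shannon information. Let $\mathbb D_f^{-1}(b\,|\,I)$ be the largest $b'\in[0,1]$ with $\mathbb D_f(\mathrm{Bern}(b')\|\mathrm{Bern}(b))\le I$. Theorem 1 of [1] states that

$$R^\star(\sigma)\le\mathbb D_f^{-1}\big(R^\perp\,\big|\,\mathbb I_f(s;o)\big).\tag{2}$$

### B. Approximation Theory

We use three standard facts.

**(F1)** An $L$-Lipschitz function on $[0,1]$ is uniformly within $CL/d$ of a polynomial of degree $d$. A polynomial of degree $d\ge1$ bounded by one on $[0,1]$ has coefficients of size at most $C^d$ [14].

**(F2)** For every $d\ge1$, there are two probability measures on $[-1,1]$ whose moments agree through order $2d$ and whose means of $|y|$ differ by at least $c/d$ [15]. By Carathéodory's theorem, they may be taken finitely supported.

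**(F3)** Let $F$ be holomorphic in the unit disc and continuous on its closure, with $|F|\le2$. If $|F|\le\delta\le1$ on $[-1,1]$, then $|F(y)|\le2\delta^{1/3}$ for $|y|\le1/2$. This is the two-constants theorem on each half-disc, where the diameter has harmonic measure $1-\frac2\pi|\arg\frac{1+y}{1-y}|\ge\frac13$.

## IV. A Barrier for Information-Based Performance Bounds

Our main result gives a pair of sensors that the profile can barely distinguish, and that it ranks in the wrong order.

**Theorem 1 (Similar sensors with opposite performance).** *Let $0<\gamma\le1/2$ and $K\ge C\gamma^{-8}$. There is a $K$-action task on $\mathcal S=\{0,1\}^K$, with sensors $\sigma^+$ and $\sigma^-$, such that*

$$R^\star(\sigma^+)\ge1-\gamma,\qquad R^\star(\sigma^-)\le\gamma.$$

*For all state distributions $P,Q$ and every convex $f$ with $f(1)=0$,*

$$\mathbb D_f(P\sigma^+\|Q\sigma^+)\le\mathbb D_f(P\sigma^-\|Q\sigma^-)\le\big(1+e^{-c\gamma^4\sqrt K}\big)\,\mathbb D_f(P\sigma^+\|Q\sigma^+).\tag{3}$$

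*Consequently, the same inequalities hold for every profile entry.*

*Proof.* The construction is in Section VII-A and the complete proof is in Appendix A. In outline, the sensor shows the true environment among decoys. A parameter $t$ is the probability that a given action is safe in all the displayed environments. Reward changes as $t$ moves on the scale $1/K$, whereas divergences are controlled by polynomials bounded on a complex disc whose radius is independent of $K$. Two distributions of $t$ can share order $\sqrt K$ moments and still give opposite rewards. ∎

**Remark 1.** The first inequality in (3) has no error term. Every valid upper bound on a profile entry of $\sigma^-$ is also valid for $\sigma^+$. A method that uses only such upper bounds cannot certify any limit below $1-\gamma$ for $\sigma^-$, however accurately it computes them.

## V. A Matching Performance Bound

Two-sided estimates do succeed at sufficient precision, and they need only a small part of the profile.

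**Theorem 2 (Reward from binary features).** *Fix a $K$-action task and $0<\delta<1$. Suppose that, under the task's prior, $|\mathbb I^\sigma(u;o)-\mathbb I^{\sigma'}(u;o)|\le\delta$ for every binary feature $u$. Then*

$$|R^\star(\sigma)-R^\star(\sigma')|\le\frac{C\sqrt K}{\log(1/\delta)}.$$

*Proof.* See Appendix B. The information values determine the moments of $(z_1,\dots,z_K)$ with a loss exponential in their order. We approximate $\max_a z_a$ by a polynomial whose coefficients are small enough to absorb this loss. ∎

The constant does not depend on the number of states or observations.

**Corollary 1 (Required precision).** *Fix $0<\epsilon<1$. As $K\to\infty$, the infimum of $\log(1/\delta)$ over those $\delta$ with $\operatorname{Gap}_K(\delta)\le\epsilon$ is $\Theta_\epsilon(\sqrt K)$.*

*Proof.* For the lower bound, apply Theorem 1 with $\gamma=(1-\epsilon)/3$. For the upper bound, a binary feature has information at most $\log2$, so $\delta$-similar sensors satisfy the hypothesis of Theorem 2. ∎

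## VI. Tightening the Bound with an Optimized Reference

The barrier does not extend to $f$-informativities. The following observation combines two known ideas: rewards can be converted into guessing a correlated secret [16], and hypothesis-testing converses become tight at a suitable reference [17].

**Proposition 1 (One feature suffices).** *Every task with $R^\perp>0$ has a feature $u$ with $K+1$ values such that, for every sensor,*

$$R^\star\le\inf_f\,2K\,\mathbb D_f^{-1}\Big(\frac{R^\perp}{2K}\,\Big|\,\mathbb I_f(u;o)\Big)\le R^\star+2R^\perp\le3R^\star.$$

*Proof.* For $a=1,\dots,K$, set

$$\Pr(u=a\mid s)=\frac{r(s,a)+R^\perp-\mathbb E\,r(s,a)}{2K},$$

and give the remaining probability to $u=0$. Consider the task with state $u$, actions $1,\dots,K$, and reward $1\{u=a\}$. Its open-loop value is $R^\perp/(2K)$ and its optimal value is at least $R^\star/(2K)$. Applying (2) gives the first inequality.

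Put $Z(o)=\max_a z_a(o)$. Bayes' rule gives $\Pr(o|u=a)/\Pr(o)\le1+Z(o)/R^\perp$. For $u=0$ the ratio is at most $2$, because $\Pr(u=0)\ge1/2$. Let

$$\lambda=2+R^\star/R^\perp,\qquad q(o)=\Pr(o)\big(2+Z(o)/R^\perp\big)/\lambda.$$

Then $q$ is a probability distribution and $\Pr(o|u)\le\lambda q(o)$. For $f(x)=(x-\lambda)_+$ we thus have $\mathbb I_f(u;o)=0$. Since $\mathbb D_f^{-1}(b\,|\,0)\le\lambda b$, the resulting bound is at most $\lambda R^\perp=R^\star+2R^\perp$. ∎

For $\sigma^-$, this certifies a limit of $3\gamma$. Replacing $q$ by the marginal raises the limit to at least $1-\gamma$, for every $f$. The proposition gives no computational shortcut, since its reference uses the optimal conditional reward.

## VII. Examples

### A. Obstacle Avoidance with a Line-Up Sensor

**State and action spaces.** The robot chooses one of $K$ motion primitives. The state $s\in\{0,1\}^K$ records which primitives are collision-free.

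**Rewards.** We set $r(s,a)=s_a$, so expected reward is the probability of safe motion.

**Sensor.** Fix $M\ge4$. Let $\nu_0$ be uniform on the strings in $\{0,1\}^M$ with at most three ones. Each of these has mass at least $M^{-3}$. With $e_i$ denoting the unit strings, define

$$\Delta=[\mathbf 1]-\sum_{i<j}[e_i+e_j]+(M-2)\sum_i[e_i]-\binom{M-1}{2}[\mathbf 0],\qquad\nu_t=\nu_0+t\Delta.$$

The signed measure $\Delta$ integrates $1$, $y_i$ and $y_iy_j$ to zero. For $0\le t\le\rho:=M^{-5}$, the measure $\nu_t$ is an exchangeable probability distribution with $\nu_t(\mathbf 1)=t$. Its one-coordinate marginals do not depend on $t$.

Let $\mathbb E_t$ refer to an $M\times K$ table $X$ with independent columns of law $\nu_t$. Its rows $x^1,\dots,x^M$ have a common full-support product law $p$, independent of $t$. We take $p$ as the task's prior.

Each distribution $m$ on $[0,\rho]$ defines a *line-up sensor* $\sigma_m$. Given $s$, it draws $t\sim m$ and a uniform row index $J$. It then draws $X$ conditional on $x^J=s$ and reports only $X$. Writing $\pi_m=\int\nu_t^{\otimes K}\,m(dt)$, we have

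$$\sigma_m(X|s)=\frac{\pi_m(X)}{M\,p(s)}\sum_{j=1}^M1\{x^j=s\}.\tag{4}$$

**Results.** By (4), the posterior is the empirical distribution of the rows. Hence

$$R^\star(\sigma_m)=\mathbb E_{\pi_m}\max_a\frac1M\sum_jx^j_a.\tag{5}$$

At $t=0$ the reward is at most $3/M$. Once $t\gg1/K$, some column consists entirely of ones with high probability, and the robot can move safely. The next two lemmas hide this change from the profile. Both are proved in Appendix A.

**Lemma 1 (Conditional product tests).** *Let $s\in\mathcal S$, and let $h_2,\dots,h_M:\mathcal S\to\mathbb C$ have modulus at most one. Then*

$$G(t)=\mathbb E_t\Big[\prod_{l=2}^Mh_l(x^l)\,\Big|\,x^1=s\Big]$$

*is a polynomial satisfying $|G(t)|\le1$ for all complex $|t|\le\rho$.*

**Lemma 2 (Moment matching).** *Let $0<t_-<t_+$, and let $d\ge1$ be an integer with $d^2t_-/t_+\le1/10$. There are finitely supported distributions $m^+$ on $[t_-,t_+]$ and $m^-$ on $[0,t_+]$ whose moments agree through order $d$, with*

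$$m^-(\{0\})\ge1-\tfrac52d^2t_-/t_+.$$

### B. Guessing a Noisy Sign

Our second example shows that the logarithm in Theorem 2 is necessary even with two states.

**Proposition 2 (Logarithmic resolution).** *For $0<\delta\le1/2$, there is a two-state, two-action task with two sensors whose optimal rewards differ by at least $c/\log(1/\delta)$, although their Shannon informations differ by at most $\delta$ for every prior and feature.*

*Proof.* The task is to guess a uniform sign $s$. The sensor draws and reports a reliability $y\in[0,1/2]$, then reports $s$ correctly with probability $(1+y)/2$. Thus $R^\star=(1+\mathbb Ey)/2$.

A sign with mean $x$ has entropy $\log2-g(x)$, where

$$g(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad g(1)=\log2.\tag{6}$$

For any prior and feature,

$$\mathbb I(u;o)=\mathbb E\big[g(y\,\mathbb E[s|u])-g(y\,\mathbb Es)\big].$$

This is a series in the even moments of $y$, with nonnegative coefficients summing to at most $\log2$. Take the images under $y\mapsto|y|/2$ of the two measures in (F2), with $d=\lceil\log_4(1/\delta)\rceil$. The informations differ by at most $4^{-d}\le\delta$, and the rewards differ by at least $c/d$. ∎

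## VIII. Discussion and Conclusions

Choosing task-relevant features cannot by itself make information-based limits tight. When information is measured against the observation marginal, upper estimates can fail completely. Two-sided estimates need $\Theta(\sqrt K)$ digits for constant accuracy in the worst one-step task. At that precision, Shannon information of binary features already suffices. The infimum over references in the definition of the TRIP is what allows it to escape this barrier.

**Challenges and future work.** The constants in Theorem 1 are large, so it says nothing about the ten-primitive experiment in [1]. It would be useful to know whether physical range sensors can behave similarly. We have also not determined the joint dependence on $K$ and $\epsilon$. For Shannon information, large $K$ and small $\epsilon$, our results place the required additive precision between orders $\sqrt K+1/\epsilon$ and $\sqrt K/\epsilon$ digits.

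## Appendix A: Proof of the Barrier

### Proof of Lemma 1

Given $x^1=s$, the columns remain independent. Positions $2,\dots,M$ of column $a$ have law $\nu_t(s_a,\cdot)/\nu_0(y_1=s_a)$. These measures are affine in $t$, and $G$ is multilinear in them. Thus $G$ is a polynomial.

**Step 1: Decomposing a column.** Put $\mathsf u=([0]+[1])/2$ and $\mathsf d=([1]-[0])/2$. For $2\le i<j\le M$ and $\xi\in\{0,1\}$, define two product measures on positions $2,\dots,M$:

- $\beta_{ij}$ has factor $\mathsf u$ at $i$ and $j$, and $[0]$ elsewhere.
- $\chi^\xi_{ij}$ has factor $\mathsf d$ at $i$ and $j$, factor $[\xi]$ strictly between them, and $[0]$ elsewhere.

Then

$$\Delta(0,\cdot)=-4\sum_{i<j}\chi^0_{ij},\qquad\Delta(1,\cdot)=4\sum_{i<j}\chi^1_{ij}.$$

The first identity follows from $4\chi^0_{ij}=[e_i+e_j]-[e_i]-[e_j]+[\mathbf 0]$. For the second, expand $[\mathbf 1]=([0]+2\mathsf d)^{\otimes(M-1)}$. The terms with at most one factor $\mathsf d$ sum to $\sum_i[e_i]-(M-2)[\mathbf 0]$. The terms whose first and last such factors are at $i<j$ sum to $4\chi^1_{ij}$.

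Consequently,

$$\nu_t(\xi,\cdot)=\Big(\nu_0(\xi,\cdot)-4\rho\sum_{i<j}\beta_{ij}\Big)+4\rho\sum_{i<j}\Big(\beta_{ij}\pm\frac t\rho\chi^\xi_{ij}\Big).$$

The subtracted measure is supported on strings with at most two ones, and gives each of them mass at most $\rho M^2=M^{-3}$. So the first bracket is nonnegative. For $|t|\le\rho$, every conditional column measure is therefore a convex combination of point masses and measures of the form

$$\beta_{ij}+\zeta\chi^\xi_{ij},\qquad|\zeta|\le1.\tag{7}$$

By multilinearity, it suffices to bound $G$ when each column measure is of one of these two kinds.

**Step 2: Factoring a column.** Call a family of matrices $(B(y))_y$ *contractive* if

$$B(y)=V(y)^*W(y),\qquad\sum_yV(y)^*V(y)\preceq I,\qquad\sum_yW(y)^*W(y)\preceq I.$$

Tensor products of contractive families are contractive. If $|h|\le1$, Cauchy–Schwarz gives

$$\Big|\Big\langle v,\sum_yh(y)B(y)w\Big\rangle\Big|\le\sum_y\|V(y)v\|\,\|W(y)w\|\le\|v\|\,\|w\|.\tag{8}$$

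Each column measure from Step 1 can be written as a scalar-valued matrix product $B_2(y_2)\cdots B_M(y_M)$ of contractive families. For a point mass, use scalar indicators. For (7), use

$$B_l(y)=\begin{cases}1_{y=0},&l<i\text{ or }l>j,\\ (\mathsf u(y),\ \zeta\mathsf d(y)),&l=i,\\ \operatorname{diag}(1_{y=0},1_{y=\xi}),&i<l<j,\\ (\mathsf u(y),\ \mathsf d(y))^\top,&l=j.\end{cases}$$

The indicator families are projections summing to the identity, so $V=W=B$ works. At $l=i$, take $V=2^{-1/2}$ and $W=\sqrt2B_i$, which gives $\sum_yW^*W=\operatorname{diag}(1,|\zeta|^2)$. The case $l=j$ is the adjoint of this one with $\zeta=1$.

**Step 3: Combining the columns.** Let $B_l^a$ be the factors of column $a$. The mixed-product rule for tensor products gives

$$G=T_2\cdots T_M,\qquad T_l=\sum_{x\in\mathcal S}h_l(x)\bigotimes_{a=1}^KB^a_l(x_a).$$

By (8), each $T_l$ has operator norm at most one. Hence $|G|\le1$. ∎

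### Proof of Lemma 2

Let $t_0,\dots,t_d$ be the extremal points, in order, of the degree-$d$ Chebyshev polynomial rescaled to $[t_-,t_+]$. Let $\ell_i$ be the value at $0$ of the $i$th Lagrange basis polynomial. The signed measure $\ell=\sum_i\ell_i[t_i]$ has the same moments as $[0]$ through order $d$.

Both the $\ell_i$ and the Chebyshev values $\pm1$ alternate in sign. Interpolating the Chebyshev polynomial at $0$ therefore gives

$$\sum_i|\ell_i|=\cosh x,\qquad x=2d\operatorname{artanh}\sqrt{t_-/t_+}\le2.2\,d\sqrt{t_-/t_+}<1.$$

Since $\sum_i\ell_i=1$, the negative part $\ell_-$ has mass

$$\kappa=(\cosh x-1)/2\le x^2/2\le\tfrac52d^2t_-/t_+.$$

Take $m^+=\ell_+/(1+\kappa)$ and $m^-=([0]+\ell_-)/(1+\kappa)$. ∎

### Proof of Theorem 1

Choose

$$M=\lceil12/\gamma\rceil,\qquad t_-=\frac1{\gamma K},\qquad t_+=M^{-6},\qquad d=\big\lfloor\gamma M^{-3}\sqrt{K/10}\big\rfloor.$$

For $K\ge C\gamma^{-8}$ we have $d\ge3$, $d\ge c\gamma^4\sqrt K$ and $d^2t_-/t_+\le\gamma/10$. Take $m^\pm$ from Lemma 2, and write $\tilde\sigma^\pm=\sigma_{m^\pm}$.

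**Step 1: Rewards.** By (5),

$$R^\star(\tilde\sigma^+)\ge1-(1-t_-)^K\ge1-\gamma/2,\qquad R^\star(\tilde\sigma^-)\le3/M+\gamma/4\le\gamma/2.\tag{9}$$

**Step 2: Product tests.** By Lemma 1 and Cauchy's estimate, the coefficient of $t^k$ in $G$ has modulus at most $\rho^{-k}$. The $k$th moments of $m^\pm$ agree for $k\le d$ and otherwise differ by at most $t_+^k$. Thus

$$\Big|\int G\,dm^+-\int G\,dm^-\Big|\le\sum_{k>d}M^{-k}\le\frac\theta M,\qquad\theta:=2M^{-d}.\tag{10}$$

Any single row is independent of $t$, and the rows are exchangeable. So (10) compares the expectations of product tests under $\pi_{m^+}$ and $\pi_{m^-}$, conditional on any value of any one row.

**Step 3: Divergences.** Let $v$ be a real signed measure on $\mathcal S$, and put $w_j=v(x^j)/p(x^j)$. By (4),

$$H^\pm(v):=\sum_X\big(v\tilde\sigma^\pm(X)\big)_+=\mathbb E_{\pi_{m^\pm}}\Big(\frac1M\sum_jw_j\Big)_+.$$

Let $\Lambda(y)=(1-|y|)_+$. Splitting according to the first index at which $w_j$ is largest gives

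$$\Big(\frac1M\sum_lw_l\Big)_+=\sum_{j:\,w_j>0}w_j\prod_{l<j}1_{w_l<w_j}\prod_{l>j}1_{w_l\le w_j}\;\Lambda\Big(\frac1M\sum_{l\ne j}\big(1-\tfrac{w_l}{w_j}\big)\Big).$$

The function $\Lambda$ is the characteristic function of the Fejér distribution, so $\Lambda(y)=\mathbb E_\omega e^{i\omega y}$. For fixed $x^j$, the factor multiplying $w_j$ is therefore an average of products $\prod_{l\ne j}h_l(x^l)$ with $|h_l|\le1$. Apply (10), average over $x^j\sim p$, and sum over $j$ to obtain

$$|H^+(v)-H^-(v)|\le\theta\sum_sv(s)_+.$$

Now take $v=P-\lambda Q$ and $v=\lambda Q-P$ in (1). Whenever $\mathbb D_f(P\|Q)<\infty$,

$$\big|\mathbb D_f(P\tilde\sigma^+\|Q\tilde\sigma^+)-\mathbb D_f(P\tilde\sigma^-\|Q\tilde\sigma^-)\big|\le\theta\,\mathbb D_f(P\|Q).\tag{11}$$

**Step 4: Ordering the sensors.** Each final sensor chooses a mode independently of the state and announces it. The mode probabilities are:

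| Sensor | Its line-up $\tilde\sigma^\pm$ | Exact state | Blank |
|---|---|---|---|
| $\sigma^+$ | $1-1/M-\theta$ | $1/M$ | $\theta$ |
| $\sigma^-$ | $1-1/M-\theta$ | $1/M+\theta$ | $0$ |

The exact state is at least as useful as a line-up, and $\theta\le1/M\le\gamma/12$. Hence (9) gives $R^\star(\sigma^+)\ge1-\gamma$ and $R^\star(\sigma^-)\le\gamma$.

Divergences average over announced modes. If $\mathbb D_f(P\|Q)=\infty$, both divergences in (3) are infinite. Otherwise, (11) gives

$$0\le\mathbb D_f(P\sigma^-\|Q\sigma^-)-\mathbb D_f(P\sigma^+\|Q\sigma^+)\le2\theta\,\mathbb D_f(P\|Q)\le2\theta M\,\mathbb D_f(P\sigma^+\|Q\sigma^+).$$

Finally, $2\theta M=4M^{1-d}\le e^{-d}$, because $M\ge24$ and $d\ge3$. This proves (3). Averaging over $u$ gives the statement about profiles. ∎

## Appendix B: Proof of the Matching Bound

For a polynomial $F(z)=\sum_\alpha c_\alpha z^\alpha$, define the submultiplicative norm

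$$\|F\|=\sum_\alpha|c_\alpha|\,11^{|\alpha|}.$$

Write $Z=\max_a z_a$. Let $\mathbb E$ and $\mathbb E'$ refer to the two sensors, each with its own posterior means.

**Lemma 3 (From information to moments).** *Under the hypothesis of Theorem 2, every polynomial $F$ satisfies*

$$|(\mathbb E-\mathbb E')F(z)|\le22\,\delta^{1/3}\|F\|.$$

*Proof.* Let $w:\mathcal S\to[-1,1]$ and $\hat w=\mathbb E[w(s)|o]$. For $y\in[-1,1]$, take the sign feature with $\mathbb E[u|s]=yw(s)$. Its entropy does not depend on the sensor. By (6), the difference of its two informations is

$$(\mathbb E-\mathbb E')g(y\hat w)=\sum_{n=2,4,\dots}\frac{y^n}{n(n-1)}(\mathbb E-\mathbb E')\hat w^n.$$

As a function of $y$, this satisfies (F3). Cauchy's estimate on $|y|=1/2$ gives, for even $n\ge2$,

$$|(\mathbb E-\mathbb E')\hat w^n|\le2\delta^{1/3}n^22^n\le2\delta^{1/3}4^n.$$

With independent uniform signs $\varepsilon_i$, polarization gives

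$$\prod_{i=1}^n\hat w_i=\frac{n^n}{n!}\,\mathbb E_\varepsilon\Big[\prod_i\varepsilon_i\Big(\frac1n\sum_i\varepsilon_i\hat w_i\Big)^n\Big].$$

Mixed moments of even order $n$ therefore differ by at most $2\delta^{1/3}(4e)^n$. Choose the $w_i$ among the functions $r(\cdot,a)$, adding one factor $w\equiv1$ for odd orders. Since $4e<11$, the moments of $z^\alpha$ differ by at most $22\,\delta^{1/3}11^{|\alpha|}$. ∎

**Lemma 4 (Threshold tests).** *For $\tau\in\mathbb R$, $0<h\le1$ and an integer $j\ge1$, there is a polynomial $N:[0,1]^K\to[0,1]$ with $\|N\|\le e^{Cj\sqrt K/h}$ such that*

$$Z\le\tau\ \Rightarrow\ N\ge1-4^{-j},\qquad Z\ge\tau+h\ \Rightarrow\ N\le4^{-j}.$$

*Proof.* Suppose $N$ has error $1/4$. By Hoeffding's inequality, $\sum_{i>n/2}\binom niN^i(1-N)^{n-i}$ has error at most $e^{-n/8}$. Its norm is at most $(1+2\|N\|)^n$. It therefore suffices to treat $j=1$.

For $K=1$, use (F1) to approximate within $1/8$ a ramp that falls from $7/8$ at $\tau$ to $1/8$ at $\tau+h$. This proves the univariate case for all $j$. Let $\phi_k$ be one minus the univariate test with $j=k+2$, so that $\|\phi_k\|\le e^{C(k+1)/h}$.

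For general $K$, define

$$w_{0,a}=\frac{\phi_0(z_a)}K,\qquad W_k=\sum_aw_{k,a},\qquad w_{k+1,a}=4(1-W_k)\,\phi_{k+1}(z_a)\,w_{k,a}.$$

By induction, $w_{k,a}\ge0$ and $W_k\le1$ on the cube, since $W_{k+1}\le4W_k(1-W_k)$. Let $L$ be the least integer with $4^L\ge8K$, and put

$$N=\prod_{k<L}(1-W_k).$$

If $Z\le\tau$, then $W_0\le1/16$ and $W_{k+1}\le W_k/2$, so $N\ge7/8$. If some $z_a\ge\tau+h$, then

$$1\ge w_{L,a}=\frac{4^L}KN\prod_{k\le L}\phi_k(z_a)\ge4N.$$

To bound the norm, set $S_k=1+\sum_a\|w_{k,a}\|$. We have $S_0\le e^{C/h}$ and $S_{k+1}\le e^{C(k+1)/h}S_k^2$. Since $\sum_k(k+1)2^{-k}$ converges, $\log S_k\le C2^k/h$. Hence

$$\|N\|\le\prod_{k<L}S_k\le e^{C2^L/h}\le e^{C\sqrt K/h}.\qquad∎$$

**Lemma 5 (Approximating the maximum).** *For every integer $n\ge2$, there is a polynomial $F$ with $|F-Z|\le C/n$ on $[0,1]^K$ and $\|F\|\le e^{Cn\sqrt K}$.*

*Proof.* Fix $\tau\in[0,1]$, and put $h_j=2^j/n$ for $1\le j\le J=\lfloor\log_2n\rfloor$. Let $A_j$ and $B_j$ be the tests from Lemma 4 with parameters $(\tau-h_j,h_j,j)$ and $(\tau,h_j,j)$. Define

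$$G_0=0,\qquad G_j=A_j+(1-A_j)B_jG_{j-1}.$$

These polynomials take values in $[0,1]$ on the cube. There are two cases away from the threshold.

- If $Z\ge\tau+h_j$, then $G_j\le2\cdot4^{-j}$, and $G_i\le G_{i-1}+4^{-i}$ for $i>j$.
- If $Z\le\tau-h_j$, then $1-G_j\le4^{-j}$, and $1-G_i\le1-G_{i-1}+4^{-i}$ for $i>j$.

Write $G^\tau=G_J$. Using the largest $j$ with $h_j\le|Z-\tau|$, when there is one, we obtain

$$|G^\tau-1_{Z\le\tau}|\le\min\Big\{1,\frac{12}{n^2(Z-\tau)^2}\Big\}.$$

Moreover,

$$1+\|G^\tau\|\le\prod_j(1+\|A_j\|)(1+\|B_j\|)\le\exp\Big(Cn\sqrt K\sum_jj2^{-j}\Big).$$

Take $F=\frac1n\sum_{i=1}^n(1-G^{i/n})$. The threshold errors have a bounded sum over $i$, and $\frac1n\sum_i1_{Z>i/n}$ is within $1/n$ of $Z$. ∎

### Proof of Theorem 2

Let $C_0$ be the constant in Lemma 5. Since $R^\star=\mathbb EZ$, Lemmas 3 and 5 give, for every $n\ge2$,

$$|R^\star(\sigma)-R^\star(\sigma')|\le\frac{2C_0}n+22\,\delta^{1/3}e^{C_0n\sqrt K}.$$

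Choose $n=\lfloor\log(1/\delta)/(6C_0\sqrt K)\rfloor$. If $n<2$, the theorem follows because rewards lie in $[0,1]$. Otherwise, the first term is $O(\sqrt K/\log(1/\delta))$ and the second is at most $22\,\delta^{1/6}\le132/\log(1/\delta)$. ∎
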